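\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\title{Limits to MSE reduction in estimation of heavy tails:\\ an integral test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maribe, Verster and Beirlant (2016) use a threshold dependent normal prior to lower the asymptotic mean squared error (MSE) of the extended Pareto maximum likelihood estimator of the extreme value index. In Hall's model the thresholds can be indexed by the limit $\kappa$ of $\sqrt k(k/n)^{-\rho}$, and in the presence of bias the saving is of order $\kappa^{-2}$ at best, even with an oracle prior variance. We determine how large the saving can be for estimators based on $k$, $n$ and the top $k+1$ order statistics, with the second-order parameter $\rho$ given. A saving $\psi(\kappa)\downarrow0$ can be achieved at all large $\kappa$, for almost all parameter values, if and only if $\int^\infty\{\psi/\log(1/\psi)\}^{1/2}\,d\kappa/\kappa<\infty$. Thus $(\log\kappa)^{-2}(\log\log\kappa)^{-\gamma}$ is attainable exactly when $\gamma>1$. We also find the smallest Hausdorff dimension of the exceptional set for power savings. If no exception is allowed, the order $\kappa^{-2}$ is optimal. Over the full second-order class, so is the constant of the best oracle normal prior. The results carry over to extreme tail probabilities.
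\end{abstract}

\section{Introduction}
We study how accurately the extreme value index $\xi>0$ and small probabilities $P(X>x)$ can be estimated from the largest values of an independent sample $X_1,\ldots,X_n$ with right tail function $\bar F(x)=x^{-1/\xi}\ell(x)$, where $\ell$ is slowly varying. Let $X_{1,n}\le\ldots\le X_{n,n}$ be the order statistics and $Y_{j,k}=X_{n-j+1,n}/X_{n-k,n}$ the excesses. The benchmarks are the estimators of Hill (1975) and Weissman (1978),
\begin{equation}
H_{k,n}=\frac1k\sum_{j=1}^k\log Y_{j,k},\qquad
\hat p_{x,k}=\frac kn\Big(\frac{x}{X_{n-k,n}}\Big)^{-1/H_{k,n}}.
\label{HW}
\end{equation}
Their bias depends on the second-order behaviour of the tail. The class $\mathcal F(\xi,\tau)$ of Beirlant {\it et al.} (2009) consists of the tails $\bar F(x)=Cx^{-1/\xi}(1+\xi^{-1}\delta(x))$ for which $\delta$ is eventually of one sign and $|\delta|$ is regularly varying with index $\tau<0$. The quantile function then has the form
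\begin{equation}
Q(1-1/x)=C^\xi x^\xi(1+a(x)),
\label{Q}
\end{equation}
where $a$ is eventually of one sign and $|a|$ is regularly varying with index $\rho=\xi\tau$. If
\begin{equation}
k\to\infty,\qquad k/n\to0,\qquad \sqrt k\,a(n/k)\to\lambda\in\R,
\label{lam}
\end{equation}
then $\sqrt k(H_{k,n}-\xi)$ has limit law $\mathcal N(\lambda\rho/(1-\rho),\xi^2)$. Fitting an extended Pareto distribution (EPD) to the excesses by maximum likelihood (ML) removes the bias and raises the variance to $\xi^2(1-\rho)^2/\rho^2$. Earlier bias corrections are due to Beirlant {\it et al.} (1999) and Feuerverger and Hall (1999). Caeiro {\it et al.} (2005) keep the variance $\xi^2$ by estimating the bias from many more than $k$ order statistics.

Maribe {\it et al.} (2016) give the second-order coefficient of the EPD a centred normal prior whose variance depends on $k/n$; see Buitendag {\it et al.} (2019) for a ridge regression version. With a variance tuned to the unknown $a(n/k)$, the asymptotic MSE curve of a given distribution starts along that of the Hill estimator and stays below that of the EPD-ML estimator. The distance to the EPD-ML curve is of order $\lambda^{-2}$ for large $|\lambda|$. We ask whether this saving can be had without knowing $a$, and whether some other use of $k/n$ can save more.

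The known lower bounds do not settle this. Those of Hall and Welsh (1984), Drees (2001), Beirlant {\it et al.} (2006) and Carpentier and Kim (2015) concern worst-case risks or regular estimators. Combining a biased and an unbiased estimator is known to reduce to estimating a normal mean; see Bickel (1983), Magnus (2002) and Armstrong {\it et al.} (2024). There the unbiased estimator is admissible (Blyth, 1951), and the best uniform saving on an interval of length $L$ is of order $L^{-2}$ (Levit, 1980; Bickel, 1981). These results fix the threshold and vary the distribution, whereas an MSE curve fixes the distribution and varies the threshold. The closest result of the second kind is the theorem of Le Cam (1953) that superefficiency occurs only on null sets; see also Barron and Hengartner (1998). It rules out a constant saving, and we know of no result giving the exact rate at which the saving must vanish.

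In section 2 we give this rate in the form of an integral test, for given $\rho$ and estimators based on the top $k+1$ order statistics. Section 3 constructs the estimators that attain it. Section 4 treats special cases, among them the exact rate in Le Cam's theorem for a normal mean. The proofs are in the Appendix.

\section{Attainable MSE curves}
Throughout, $\rho<0$ is given. An {\it estimator} is a family of measurable functions $T_{k,n}$ of $X_{n-k,n},\ldots,X_{n,n}$, which may depend on $k$, $n$ and $\rho$ in any way. Along a sequence satisfying \eqref{lam} put
$$
MSE_\infty=\lim_{m\to\infty}\limsup_{n\to\infty}E\min\{m,\,k(T_{k,n}-\xi)^2\}.
$$
This is the second moment of the limit law whenever there is one. Let
$$
\nu=\frac{\sqrt{1-2\rho}}{|\rho|},\qquad \theta=\frac{\lambda\rho}{(1-\rho)\,\xi\nu},
$$
and define the {\it gain} $\Delta$ by
\begin{equation}
MSE_\infty=\xi^2\{1+\nu^2(1-\Delta)\}.
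\label{gain}
\end{equation}
The EPD-ML estimator has $\Delta=0$, and the Hill estimator has $\Delta=1-\theta^2$. The Theorem of Maribe {\it et al.} (2016) gives, with $w=\zeta/(\zeta+\rho^4)$ in their notation,
\begin{equation}
\Delta=2w-w^2(1+\theta^2)\le\frac1{1+\theta^2}.
\label{oracle}
\end{equation}
We call the right-hand side the {\it oracle gain}. It is reached with prior variance $a^2(n/k)$. Their choice $(1-\rho)^2a^2(n/k)$ gives a smaller gain of the same order.

Their prior for practical use is designed for the model of Hall (1982), in which \eqref{Q} holds with
\begin{equation}
x^{-\rho}a(x)\to\xi\beta/\rho\quad(x\to\infty),\qquad\beta\in\R.
\label{Hall}
\end{equation}
Here thresholds can be measured on the observable scale $\kappa_{k,n}=\sqrt k\,(k/n)^{-\rho}$. For each $\kappa>0$ fix any sequence $k=k_n(\kappa)$ with $\kappa_{k,n}\to\kappa$. Then \eqref{lam} holds with $\lambda=\xi\beta\kappa/\rho$, so that
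\begin{equation}
\theta=b\kappa,\qquad b=\frac{\beta}{(1-\rho)\nu}.
\label{b}
\end{equation}
Write $\Delta(\kappa,F)$ for the gain along this sequence.

Let $\psi:[1,\infty)\to(0,1/2]$ be nonincreasing with limit $0$. We say that an estimator {\it gains $\psi$ at $F$} if $\Delta(\kappa,F)\ge\psi(\kappa)$ for all $\kappa$ beyond some value, which may depend on $F$. Our lower bounds already hold for the three-parameter family in \eqref{Hall} given by
\begin{equation}
\bar F_{\xi,C,\beta}(x)=y+\frac\beta\rho\,y^{1-\rho},\qquad y=Cx^{-1/\xi}\le y_\beta .
\label{family}
\end{equation}
Here $y_\beta>0$ is so small that the right-hand side is increasing in $y$ and below $1$ on $(0,y_\beta]$, and the remaining mass is put at the left endpoint.

Let $\mathcal H^s$ denote $s$-dimensional Hausdorff measure, so that $\mathcal H^1$ is Lebesgue measure, and put
$$
I_s(\psi)=\int_1^\infty\frac{\sqrt{\psi(\kappa)}}{\big\{\kappa\sqrt{\log(1/\psi(\kappa))}\big\}^{s}}\;d\kappa,\qquad 0<s\le1 .
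$$

{\bf Theorem 1.} {\it Let $0<s\le1$.

(a) If $I_s(\psi)<\infty$, there are an estimator and a set $N$ with $\mathcal H^s(N)=0$ such that the estimator gains $\psi$ at every $F$ satisfying \eqref{Hall} with $\beta\notin N$. It also satisfies $\liminf_{\kappa\to\infty}\inf_F\Delta(\kappa,F)\ge0$, the infimum being over all $F$ satisfying \eqref{Hall}. Given $B,\varepsilon>0$, it can moreover be chosen so that $\Delta(\kappa,F)>0$ for all $\kappa>0$, and $\Delta(\kappa,F)\to1$ as $\kappa\to0$, for all $\beta\in[-B,B]$ outside a set of Lebesgue measure at most $\varepsilon$.

(b) If $I_s(\psi)=\infty$, then the following holds for every estimator and Lebesgue almost every $(\xi,C)$. The set of $\beta$ for which the estimator does not gain $\psi$ at $F_{\xi,C,\beta}$ has full Lebesgue measure if $s=1$, and has infinite $\mathcal H^s$ measure in every interval if $s<1$.}

For almost every $\beta$, the oracle gain can therefore be exceeded by a factor $\kappa^{2-o(1)}$. The next result shows that an exceptional set is the price of any improvement in order.

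{\bf Theorem 2.} {\it If $\psi(\kappa)=O(\kappa^{-2})$, some estimator gains $\psi$ at every $F$ satisfying \eqref{Hall}. Otherwise, for every estimator and almost every $(\xi,C)$, the set of $\beta$ for which it does not gain $\psi$ at $F_{\xi,C,\beta}$ contains a dense $G_\delta$ set.}

So within Hall's model the order of \eqref{oracle} is the best that can hold everywhere, but the constant is arbitrary. In the larger class $\mathcal F(\xi,\tau)$ the constant is determined too.

{\bf Theorem 3.} {\it (a) There are an estimator and an absolute constant $\theta_0$ such that $\Delta>1/(1+\theta^2)$ for every $\xi>0$, every $F\in\mathcal F(\xi,\rho/\xi)$ and every sequence \eqref{lam} with $|\theta|\ge\theta_0$.

(b) For every estimator and almost every $\xi$ there are one $F\in\mathcal F(\xi,\rho/\xi)$ and sequences \eqref{lam}, with limits $\theta_i\to\infty$, whose gains $\Delta_i$ satisfy $\limsup_{i\to\infty}\theta_i^2\Delta_i\le1$.}

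Now let $p_n=P(X>x_n)$ for a given sequence $x_n$, and assume, as in Maribe {\it et al.} (2016), that
\begin{equation}
np_n/k\to0,\qquad \log(np_n)/\sqrt k\to0 .
\label{pn}
\end{equation}
For an estimator $\hat p$ based on the top $k+1$ order statistics, define $MSE_\infty$ and $\Delta$ from the normalized error $\xi\sqrt k\,(\hat p/p_n-1)/\log(k/(np_n))$. We show in the Appendix that replacing $H_{k,n}$ by $T_{k,n}$ in Weissman's formula gives a $\hat p$ with the same gain as $T_{k,n}$. Conversely, every $\hat p$ has the same gain as some $T_{k,n}$. Hence the constructions and lower bounds above apply to tail probabilities wherever \eqref{pn} holds.

\section{Construction of the estimators}
With $E_{k,n}(t)=k^{-1}\sum_{j=1}^kY_{j,k}^t$, define
$$
Z_{k,n}=\frac{(1-\rho)^2\nu}{|\rho|}\,\sqrt k\,\Big\{\frac1{1-\rho}-E_{k,n}(\rho/H_{k,n})\Big\}.
$$
The following lemma restates the expansions of Beirlant {\it et al.} (2009). A short proof is included for completeness.

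{\bf Lemma 1.} {\it Let $F$ belong to $\mathcal F(\xi,\rho/\xi)$ or satisfy \eqref{Hall}, and assume \eqref{lam}. Then $\sqrt k(H_{k,n}/\xi-1)$ and $Z_{k,n}$ converge jointly to independent $\mathcal N(\nu\theta,1)$ and $\mathcal N(\theta,1)$ variables. This remains true if $\rho$ is replaced in $Z_{k,n}$ by a consistent estimator.}

All our estimators have the form
\begin{equation}
T_{k,n}=H_{k,n}\Big[1-\frac\nu{\sqrt k}\big\{Z_{k,n}+g(\kappa_{k,n},Z_{k,n})\big\}\Big]
\label{T}
\end{equation}
with $g$ continuous. By Lemma 1, their gain in Hall's model is
\begin{equation}
\Delta=1-E\{Z+g(\kappa,Z)-\theta\}^2,\qquad Z\sim\mathcal N(\theta,1).
\label{Dg}
\end{equation}
If $g$ does not depend on $\kappa$, this formula also holds in $\mathcal F(\xi,\rho/\xi)$. Note that it is concave in $g$. The choice $g=0$ has the limit law of the EPD-ML estimator, $g=-z$ is the Hill estimator, and $g=-wz$ gives \eqref{oracle}.

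The main ingredient is a periodic correction. It gains a little nearly everywhere and confines its losses to narrow windows.

{\bf Lemma 2.} {\it There are constants $A,L_0$ and, for $L\ge L_0$, odd $L$-periodic $C^1$ functions $g_L$, jointly continuous in $(L,z)$ and with $\sup|g_L'|\le1/2$, for which $\Delta_L(\theta)=1-E\{Z+g_L(Z)-\theta\}^2$ satisfies}
$$
\Delta_L(\theta)\ge\frac1{L^2}\quad\text{if }\dist(\theta,L\Z)\ge\frac A{\sqrt{\log L}},
\qquad
\Delta_L(\theta)\ge-\frac{A\sqrt{\log L}}{L}\quad\text{for all }\theta .
$$

For Theorem 1 we keep the windows in place on the $b$-axis while $\kappa$ runs through a dyadic block, and then pass to a new lattice. Put
$$
c_j=2^{-j-1}\psi(2^{j-1})^{-1/2},\qquad \chi_j(\kappa)=(1-|\log_2\kappa-j|)_+,\qquad B'=\frac{B}{(1-\rho)\nu},
$$
and, with $j_0$ large,
\begin{equation}
g(\kappa,z)=\sum_{j\ge j_0}\chi_j(\kappa)\,g_{c_j\kappa}(z)-\Big(1-\sum_{j\ge j_0}\chi_j(\kappa)\Big)\frac{z}{1+B'^2\kappa^2}.
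\label{g1}
\end{equation}
For Theorem 2, with $c$ chosen so that $\psi(\kappa)\le(c\kappa)^{-2}$, we take
\begin{equation}
g(\kappa,z)=g_{\max(L_0,c\kappa)}(z-1).
\label{g2}
\end{equation}
For Theorem 3 we take
\begin{equation}
g(z)=z/\max(1,z^2).
\label{g3}
\end{equation}
For $|z|>1$ this is the James--Stein correction in dimension one. It moves the EPD-ML estimator away from the Hill estimator, while the normal prior moves it towards the Hill estimator.

These estimators are posterior modes in the normal approximation. Indeed, in each case $z\mapsto z+g(\kappa,z)$ is an increasing bijection of $\R$, so we can define $P$ by $P'(z+g(\kappa,z))=g(\kappa,z)$. At $\theta=y+g(\kappa,y)$, the derivative of $P(\theta)-(z-\theta)^2/2$ equals $z-y$. Hence $z+g(\kappa,z)$ is the unique posterior mode under the possibly improper prior $e^{P(\theta)}$. For \eqref{g1} this prior is normal at small $\kappa$ and oscillating at large $\kappa$.

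By Lemma 1, the gain of \eqref{g3} is unchanged if $\rho$ is replaced by any consistent estimator $\hat\rho$. For \eqref{g1} and \eqref{g2} it suffices that $(\hat\rho-\rho)\log n\to_p0$, because the estimated $\kappa_{k,n}$ then has the same limit.

\section{Examples and special cases}
\begin{itemize}
\item {\it Logarithmic gains.} If $\psi(\kappa)=(\log\kappa)^{-2}(\log\log\kappa)^{-\gamma}$ for large $\kappa$, then $I_1(\psi)<\infty$ exactly when $\gamma>1$. In terms of $k$ we have $\kappa_{k,n}=(k/k_0)^{1/2-\rho}$ with $k_0=n^{-2\rho/(1-2\rho)}$. For $\beta\neq0$ the oracle gain decays like $(k/k_0)^{2\rho-1}$, while a gain of nearly $\{\log(k/k_0)\}^{-2}$ is attainable for almost all $\beta$.

\item {\it Power gains.} If $\psi(\kappa)=\kappa^{-\gamma}$ for large $\kappa$, with $0<\gamma<2$, then $I_s(\psi)<\infty$ exactly when $s>1-\gamma/2$. Since \eqref{g1} does not depend on $s$, the smallest Hausdorff dimension of the exceptional set of $\beta$ is $1-\gamma/2$.

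\item {\it Fr\'echet and Burr distributions.} These have $\beta=1/2$ and $\beta=1$, and we can keep such values out of $N$. Replacing $g_{c_j\kappa}(z)$ by $g_{c_j\kappa}(z-b_0\kappa)$ in \eqref{g1} translates $N$. As $N$ is null, for almost every $b_0$ the translate misses any prescribed countable set.

\item {\it A normal mean.} Consider $n$ independent $\mathcal N(b,1)$ observations, and let $1/2\ge\psi_n\downarrow0$. With $\kappa=\sqrt n$ and $Z$ equal to $\sqrt n$ times the sample mean, the model $Z\sim\mathcal N(b\kappa,1)$ is exact. The proof of Theorem 1 applies, with sufficiency in place of Lemmas 1 and 4. Thus there are estimators with
$$
nE_b(T_n-b)^2\le1-\psi_n\quad\text{for all } n\ge n_0(b),\ \text{for almost every } b,
$$
if and only if $\sum_n n^{-1}\{\psi_n/\log(1/\psi_n)\}^{1/2}<\infty$. If the series diverges, the set of such $b$ is null for every sequence of estimators.
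\end{itemize}

\section{Conclusion}
For given $\rho$ and estimators based on the top $k+1$ order statistics, the room for improving on the normal prior depends on the class of distributions. Over all of $\mathcal F(\xi,\tau)$, the oracle gain can be attained for large $|\lambda|$ without an oracle, and cannot be multiplied there by any constant larger than one. Over all of Hall's model, only its order is optimal. For almost all parameters of Hall's model, its polynomial decay can be replaced by a logarithmic one, up to the boundary given by $I_1(\psi)$.

All statements concern the curves obtained by letting $n\to\infty$ first. We have not optimized the constants and make no finite sample claims for the tail estimators. The lower bounds do not cover procedures that draw information from further order statistics, such as that of Caeiro {\it et al.} (2005).

\section{Appendix}
We write $r=-\rho$, $\phi$ for the standard normal density, and $K$ for absolute constants that may change from line to line. For a Schwartz function $u$ with Fourier transform $\hat u(\omega)=\int u(x)e^{-i\omega x}dx$, inversion gives
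\begin{equation}
(1+x^2)|u(x)|\le\|\hat u\|_1+\|\hat u''\|_1 .
\label{inv}
\end{equation}
A {\it rule} is a possibly randomized function $d$ of $Z\sim\mathcal N(\theta,1)$, with values in $[-\infty,\infty]$ and risk $R_d(\theta)=E(d-\theta)^2$. Let $\pi$ be a smooth, compactly supported probability density with $J(\pi)=\int\pi'^2/\pi<\infty$. The van Trees inequality (Gill and Levit, 1995) states that $\int\pi R_d\ge1/(1+J(\pi))$, so that
\begin{equation}
\int\pi\,(1-R_d)\le J(\pi).
\label{vT}
\end{equation}
Finally, put $e_1(v)=-1-\log v$ and define $e_2$ by
\begin{equation}
(1+r)v^r=1-\frac r{1+r}\{e_1(v)+e_2(v)/\nu\}.
\label{basis}
\end{equation}
Direct integration shows that $1,e_1,e_2$ are orthonormal in $L^2(0,1)$. Note also that $\lambda/\xi=-(1+r)\nu\theta/r$.

\bigskip
{\it Derivation of Lemma 1.} Write $X_{n-j+1,n}=Q(1-U_{j,n})$ with uniform order statistics $U_{j,n}$. The ratios $V_j=U_{j,n}/U_{k+1,n}$, $j\le k$, are the order statistics of $k$ independent uniform variables, and are independent of $U_{k+1,n}$. Let $\mathbb G_k(f)=k^{-1/2}\sum_{j\le k}\{f(V_j)-\int_0^1f\}$. By \eqref{Hall}, or by the uniform convergence theorem for a negative index (Bingham {\it et al.}, 1987, Theorem 1.5.2),
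$$
\log Y_{j,k}=-\xi\log V_j+\lambda k^{-1/2}(V_j^r-1)+o_p(k^{-1/2})
$$
uniformly in $j$. Hence $\Gamma:=\sqrt k(H_{k,n}/\xi-1)=\mathbb G_k(e_1)+\nu\theta+o_p(1)$. Expanding $Y_{j,k}^{-r/H_{k,n}}$ around $V_j^r$ and using \eqref{basis},
\begin{align*}
\sqrt k\Big\{E_{k,n}(\rho/H_{k,n})-\frac1{1+r}\Big\}
&=\mathbb G_k(v^r)+\frac{r\,\Gamma}{(1+r)^2}+\frac{r^2\lambda/\xi}{(1+r)(1+2r)}+o_p(1)\\
&=-\frac r{(1+r)^2\nu}\{\mathbb G_k(e_2)+\theta\}+o_p(1).
\end{align*}
So $Z_{k,n}=\mathbb G_k(e_2)+\theta+o_p(1)$, and the central limit theorem applies. The functions $v^{r'}$, $r'>0$, are monotone and uniformly bounded, hence a Donsker class. Therefore $\mathbb G_k(v^{\hat r})-\mathbb G_k(v^r)\to_p0$ if $\hat r\to_pr$, and the same expansion proves the last statement. \hfill$\square$

\bigskip
{\it Derivation of Lemma 2.} We use a band-limited function that is eventually nonpositive, of the kind studied by Logan (1983). Take a real, even, nonzero Schwartz function $u$ with $\hat u$ supported in $[-1/2,1/2]$. For $a_0$ large, $(a_0^2-x^2)u^2(x)$ has positive integral. Let $f$ be its multiple with $\int f=1$. Then $\hat f$ is supported in $[-1,1]$, and $f(x)\le0$ for $|x|\ge a_0$.

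Put $\Omega=\sqrt{(\log L)/2}$ and define $p$ by $\hat p(\omega)=\hat f(\omega/\Omega)e^{\omega^2/2}$. Then $p$ is real and even, $\int p=1$, and $(p*\phi)(\theta)=\Omega f(\Omega\theta)$. Let $q(x)=\frac12(1+|x|)^{-2}$, so that $\int q=1$. By \eqref{inv},
$$
|p|\le K\Omega^3e^{\Omega^2/2}q\le KL^{1/3}q .
$$
Let $\bar p(x)=\sum_{m\in\Z}p(x-mL)$, define $\bar q$ likewise, and set
$$
g_L(x)=\frac1L\int_0^x\Big\{2\bar p(y)-\bar q(y)-\frac1L\Big\}\,dy .
$$
The integrand is even and $L$-periodic with mean zero. So $g_L$ is odd and $L$-periodic, and $g_L(L/2)=0$. It is jointly continuous in $(L,x)$, and $|g_L'|\le KL^{-2/3}$.

For $|x|\le L/2$ we have $q(x)\le\bar q(x)\le Kq(x)$. Integrating from $|x|$ to $L/2$ gives $L|g_L(x)|\le\frac12+KL^{1/3}/(1+|x|)$. For large $L$, therefore,
$$
g_L^2\le\frac1{2L^2}+KL^{-4/3}\bar q\le\frac1{L^2}+\frac2L\,\bar q ,
$$
and by periodicity this holds on $\R$. It follows that $-2g_L'-g_L^2\ge L^{-2}-4\bar p/L$. The identity of Stein (1981) now gives
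$$
\Delta_L(\theta)=E\{-2g_L'(Z)-g_L^2(Z)\}\ge\frac1{L^2}-\frac{4\Omega}L\sum_{m\in\Z}f(\Omega(\theta-mL)).
$$
No term of the sum is positive if $\dist(\theta,L\Z)\ge a_0/\Omega$. For large $L$ at most one term is positive at any $\theta$, and $f$ is bounded. This proves both bounds. \hfill$\square$

\bigskip
The next lemma shows that, up to constants, no rule has fewer or narrower windows.

{\bf Lemma 3.} {\it There are constants $A_1,L_1$ with the following property. For every rule $d$ and every $L\ge L_1$, each interval of length $2L$ contains a closed interval of length $1/(40\sqrt{\log L})$ on which $1-R_d<A_1/L^2$.}

{\it Derivation of Lemma 3.} By translation we may take the interval to be $(-L,L)$. We may assume $|d|\le L$, since truncation does not increase the risk there. Fix a $C^\infty$ density $\pi_0$ supported in $[-1,1]$ with $J(\pi_0)<\infty$, and put
$$
A_1=J(\pi_0)+1,\qquad G(\theta)=L^{-1}\pi_0(\theta/L)\{1-R_d(\theta)-A_1/L^2\}.
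$$
By \eqref{vT},
\begin{equation}
\int G\le-L^{-2}.
\label{neg}
\end{equation}

We first show that $G$ is almost band-limited. Expanding the square in $R_d$ gives, for large $L$,
$$
G=L\sum_{i=0}^2P_i\cdot(d_i*\phi),\qquad P_i(\theta)=(\theta/L)^i\pi_0(\theta/L),\qquad |d_i|\le2 ,
$$
where $d_0(z)=L^{-2}\{1-A_1/L^2-E(d^2\mid Z=z)\}$, $d_1(z)=2L^{-1}E(d\mid Z=z)$ and $d_2=-1$. Fix an even $C^\infty$ function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Omega=5\sqrt{\log L}$, and let $u^\circ$ be the function with Fourier transform $\chi(\omega/\Omega)\hat u(\omega)$. Define
$$
\tilde G=L\sum_{i=0}^2P_i^\circ\cdot(d_i*\phi^\circ).
$$
This function is integrable and has spectrum in $[-4\Omega,4\Omega]$. Bernstein's inequality gives $\|\tilde G'\|_1\le4\Omega\|\tilde G\|_1$.

Write $\|u\|=\|u\|_1+\|u'\|_1$, so that $\|u_1\cdot(d_i*u_2)\|\le2\|u_1\|\,\|u_2\|$. We have $\|P_i\|\le KL$, and $\hat P_i(\omega)$ is $L$ times a fixed Schwartz function of $L\omega$. Applying \eqref{inv} to the differences below and to their derivatives,
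$$
\|P_i-P_i^\circ\|\le KL^{-4},\qquad \|\phi-\phi^\circ\|\le Ke^{-\Omega^2/4}\le KL^{-5}.
$$
Thus $\|G-\tilde G\|\le KL^{-3}$, and
\begin{equation}
\|G'\|_1\le4\Omega\|G\|_1+K\Omega L^{-3}.
\label{Bern}
\end{equation}

Let $h=1/(8\Omega)$, and suppose that each interval $[mh,(m+1)h]$, $m\in\Z$, contains a point where $G\ge0$. On each of them the negative part $G_-$ is then at most the integral of $|G'|$ over that interval. By \eqref{Bern},
$$
\|G_-\|_1\le h\|G'\|_1\le\tfrac12\|G\|_1+KL^{-3}.
$$
Hence $\int G=\|G\|_1-2\|G_-\|_1\ge-KL^{-3}$, which contradicts \eqref{neg} for large $L$. So $G<0$ throughout one of these intervals, and that interval lies in $(-L,L)$. \hfill$\square$

\bigskip
We now reduce an arbitrary estimator to a rule. The almost everywhere step follows Bahadur (1964) and van der Vaart (1998, Chapter 8). For local asymptotic normality in tail models see Drees (2001).

{\bf Lemma 4.} {\it Fix an estimator and $\kappa>0$. For almost every $(\xi,C)$ the following holds. For each $\varepsilon>0$ there is a rule $d$ such that $\Delta(\kappa,F_{\xi,C,\beta})\le1-R_d(b\kappa)+\varepsilon$ for all $\beta\in\R$.}

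{\it Derivation of Lemma 4. Step 1: likelihood ratios.} Use the parameter $\vartheta=(1/\xi,\log C)$. For $h_0,h\in\R$ put $u=1-h/\sqrt k$ and
$$
\vartheta_n=\big(u/\xi,\ u\log C+(u-1)\log(n/k)+h_0/\sqrt k\big).
$$
Since $k$ grows like a power of $n$, the affine map $\vartheta\mapsto\vartheta_n$ tends to the identity.

Under the parameters $(\vartheta_n,\beta)$ and for large $n$, the variable $(n/k)CX^{-1/\xi}$ has distribution function $(k/n)D_n(v)$ on $0<v\le2$, where
$$
D_n(v)=\tilde v+\frac{\beta\kappa_{k,n}}{\rho\sqrt k}\,\tilde v^{1+r},\qquad \tilde v=e^{h_0/\sqrt k}v^u .
$$
By \eqref{basis}, the functions $f_n=\sqrt k(D_n'-1)$ converge in $L^4(0,2)$, and locally uniformly, to
$$
f_\infty=\mu_0+\mu_1e_1+\mu_2e_2,\qquad \mu=(\mu_0,\mu_1,\mu_2)=(h_0+\beta\kappa/\rho,\ h+\nu\theta,\ \theta),
$$
with $\theta=b\kappa$.

Take as reference law the strict Pareto law with parameter $\vartheta$. Under it, $W_j=(n/k)CX_{n-j+1,n}^{-1/\xi}$ equals $(n/k)U_{j,n}$, and $W=W_{k+1}=1+O_p(k^{-1/2})$. On $\{W\le2\}$ the log likelihood ratio of the top $k+1$ order statistics is
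$$
\sum_{j=1}^{k+1}\log\Big(1+\frac{f_n(W_j)}{\sqrt k}\Big)+(n-k-1)\log\frac{n-kD_n(W)}{n-kW}.
$$
The second term is $-\sqrt k\int_0^Wf_n+O_p(k/n)$. Conditioning on $W$ and using the $L^4$ convergence, the first is
$$
\mathbb G_k(f_\infty)+\frac{\sqrt k}W\int_0^Wf_n-\frac12\int_0^1f_\infty^2+o_p(1).
$$
So the log likelihood ratio equals
\begin{equation}
\mu\cdot\mathbf Z_n-|\mu|^2/2+o_p(1),\qquad
\mathbf Z_n=\big(\sqrt k(1/W-1),\,\mathbb G_k(e_1),\,\mathbb G_k(e_2)\big)\to_d\mathcal N_3(0,I).
\label{LAN}
\end{equation}

{\it Step 2: local uniformity almost everywhere.} Let
$$
M_{n,m}(\vartheta,\beta)=E_{\vartheta,\beta}\min\{m,\,k(T_{k,n}/\xi-1)^2\},\qquad M_m=\limsup_nM_{n,m}.
$$
These functions are bounded by $m$ and measurable in $\vartheta$. By \eqref{LAN} with $h_0=h=0$, the total variation distance between the laws for two values of $\beta$ converges to that between the corresponding normal laws. Hence $M_m(\vartheta,\cdot)$ is continuous.

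From now on take $h_0=-\beta\kappa/\rho$, so that $\mu_0=0$. Fix $(h,\beta,m)$. By bounded convergence, $(M_{n,m}-M_m)_+\to0$ in $L^1_{\rm loc}(d\vartheta)$. A change of variables shows that this remains true with $\vartheta_n$ in place of $\vartheta$. Also $M_m(\vartheta_n,\beta)\to M_m(\vartheta,\beta)$ in $L^1_{\rm loc}(d\vartheta)$, by approximation with continuous functions. Along a diagonal subsequence we therefore have, for almost every $\vartheta$,
\begin{equation}
\limsup_nM_{n,m}(\vartheta_n,\beta)\le M_m(\vartheta,\beta)\qquad\text{for all }h,\beta\in\mathbb Q,\ m\in\mathbb N .
\label{ae}
\end{equation}

Fix such a $\vartheta$ and put $S_n=\sqrt k(T_{k,n}/\xi-1)$. The normalized error under $\vartheta_n$ is $uS_n-h$. Along a further subsequence, $(\mathbf Z_n,S_n)$ converges under the reference law to some $(\mathbf Z,S)$ in $\R^3\times[-\infty,\infty]$. By \eqref{LAN} and Le Cam's third lemma, it also converges under $(\vartheta_n,\beta)$. In that limit $\mathbf Z=(Z_0,Z_1,Z_2)\sim\mathcal N_3((0,h+\nu\theta,\theta),I)$, and the conditional law of $S$ given $\mathbf Z$ is unchanged. So \eqref{ae} gives $E_{h,\theta}\min\{m,(S-h)^2\}\le M_m(\vartheta,\beta)$ for rational $h,\beta$, and by continuity for all $h,\beta$. Letting $m\to\infty$,
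\begin{equation}
E_{h,\theta}(S-h)^2\le1+\nu^2\{1-\Delta(\kappa,F_{\xi,C,\beta})\}.
\label{S}
\end{equation}

{\it Step 3: elimination of $h$.} For fixed $\theta$, average \eqref{S} over $\mu_1=h+\nu\theta\sim\mathcal N(0,\sigma^2)$, and put $w=\sigma^2/(1+\sigma^2)$. Then $\mu_1-wZ_1$ is $\mathcal N(0,w)$ and independent of $(\mathbf Z,S)$. The left-hand side becomes $w+\nu^2E(d-\theta)^2$, where $d=(wZ_1-S)/\nu$. After averaging, $(Z_0,Z_1)$ is independent of $Z_2$ and its law does not involve $\theta$. So $d$ is a rule based on $Z_2$, and $\Delta\le1-R_d(\theta)+(1-w)/\nu^2$. Take $\sigma$ large. \hfill$\square$

\bigskip
{\it Derivation of Theorem 1.} By \eqref{b} we may work with $b$ in place of $\beta$. Put $t_j=\psi(2^j)$. The integrand of $I_s(\psi)$ is nonincreasing, so $I_s(\psi)$ is finite if and only if
\begin{equation}
\sum_j2^j\sqrt{t_j}\,\big\{2^j\sqrt{\log(1/t_j)}\big\}^{-s}<\infty .
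\label{series}
\end{equation}

(a) Use \eqref{T} with \eqref{g1}. If $\chi_j(\kappa)>0$, then $2^{j-1}<\kappa<2^{j+1}$, so $L=c_j\kappa$ lies between $t_{j-1}^{-1/2}/4$ and $t_{j-1}^{-1/2}$. Thus $L\ge L_0$ when $j\ge j_0$ and $j_0$ is large, and $L^{-2}\ge t_{j-1}\ge\psi(\kappa)$. By Lemma 2, $\Delta_L(b\kappa)\ge\psi(\kappa)$ for all these $\kappa$, unless $b$ belongs to
$$
N_j=\Big\{b:\ \dist(b,c_j\Z)<K2^{-j}\big/\sqrt{\log(1/t_{j-1})}\Big\}.
$$
For $\kappa\ge2^{j_0}$ the weights $\chi_j(\kappa)$, $j\ge j_0$, sum to one. By the concavity of \eqref{Dg}, the estimator gains $\psi$ whenever $b\notin\limsup_jN_j$.

A bounded interval meets $O(1+2^j\sqrt{t_{j-1}})$ of the intervals that form $N_j$. By \eqref{series}, the sum over $j$ of the $s$-th powers of their lengths is finite. Hence $\mathcal H^s(\limsup_jN_j)=0$. The second bound of Lemma 2 gives $\liminf_\kappa\inf_F\Delta\ge0$.

The lengths themselves are also summable. So the measure of $[-B',B']\cap\bigcup_{j\ge j_0}N_j$ is as small as we wish when $j_0$ is large. At all other $b\in[-B',B']$, each periodic correction occurring in \eqref{g1} has positive gain. By \eqref{oracle}, the linear correction has gain at least $1/(1+B'^2\kappa^2)$ there. Concavity and $\Delta\le1$ give the last assertion of (a).

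(b) Fix $(\xi,C)$ for which the conclusion of Lemma 4 holds at every $\kappa=2^j$. For large $j$, apply it with $\varepsilon=t_j/2$, and apply Lemma 3 with $L=\Lambda_j:=\sqrt{2A_1/t_j}$. Partition the $b$-axis into intervals of length $\ell_j=2^{1-j}\Lambda_j$. Each contains a closed interval of radius
$$
\eta_j=\frac{2^{-j}}{80\sqrt{\log\Lambda_j}}
$$
on which $\Delta(2^j,F_{\xi,C,\beta})<\psi(2^j)$. Choose one in each, and call these the {\it windows of level $j$}. The estimator fails to gain $\psi$ at any $b$ that lies in windows of infinitely many levels. We have $\eta_{j+1}\le\eta_j/2$, and since \eqref{series} fails,
\begin{equation}
\sum_j\eta_j^s/\ell_j=\infty .
\label{div}
\end{equation}

Enlarge each window of level $j$ about its centre to radius $\eta_j^s$. We claim that almost every point lies in enlarged windows of infinitely many levels. If not, some compact set $D$ of Lebesgue measure $|D|>0$ avoids all enlarged windows of levels $j\ge j_1$. We count its gaps, in the manner of Besicovitch and Taylor (1954). Let $\mathsf n(y)$ be the number of bounded components of $\R\setminus D$ of length at least $y$.

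For $j\ge j_1$, put $x_1=\min D$ and $x_{i+1}=\min(D\cap[x_i+2\ell_j,\infty))$ for as long as this is defined. The intervals $[x_i,x_i+2\ell_j)$ cover $D$, so there are at least $|D|/(2\ell_j)$ such points. Between two consecutive ones lies the centre of a window of level $j$, and hence a component of $\R\setminus D$ of length at least $2\eta_j^s$. So $\mathsf n(2\eta_j^s)\ge|D|/(2\ell_j)-1$. Since $\sum_j\eta_j^s<\infty$, \eqref{div} gives
$$
\operatorname{diam}D\ \ge\ \int_0^\infty\mathsf n(y)\,dy\ \ge\ 2(1-2^{-s})\sum_{j\ge j_1}\eta_j^s\Big(\frac{|D|}{2\ell_j}-1\Big)=\infty .
$$
This contradiction proves the claim, and with it the case $s=1$.

For $s<1$ we use the mass transference principle (Beresnevich and Velani, 2006, Theorem 2), which states the following. Take a sequence of intervals with radii $r_i\to0$, and suppose that the concentric intervals of radii $r_i^s$ cover almost every point infinitely often. Then the set of points covered infinitely often by the original intervals has infinite $\mathcal H^s$ measure in every interval. Apply this to the windows of level $j$ with centre in $[-j,j]$, over all large $j$. This restriction leaves finitely many windows at each level and changes neither limit superior. \hfill$\square$

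\bigskip
{\it Derivation of Theorem 2.} Suppose $\psi(\kappa)\le(c\kappa)^{-2}$, and use \eqref{g2}. If $b\in c\Z$, then $\dist(b\kappa-1,c\kappa\Z)=1$ for large $\kappa$. Otherwise this distance tends to infinity. In both cases it eventually exceeds $A/\sqrt{\log(c\kappa)}$, and Lemma 2 gives $\Delta\ge(c\kappa)^{-2}$.

If $\kappa^2\psi(\kappa)$ is unbounded, then so is $4^jt_j$, by monotonicity. Construct windows as in the proof of Theorem 1(b); their existence did not use \eqref{div}. Now $\liminf_j\ell_j=0$. For each $j_1$, the interiors of the windows of levels $j\ge j_1$ therefore form a dense open set. Baire's theorem completes the proof. \hfill$\square$

\bigskip
{\it Derivation of Theorem 3.} (a) For \eqref{g3}, the function $-2g'-g^2$ equals $z^{-2}$ when $|z|>1$ and is bounded when $|z|<1$. By Stein's identity, $\Delta=\theta^{-2}+3\theta^{-4}+O(\theta^{-6})$ as $|\theta|\to\infty$. This exceeds $1/(1+\theta^2)$ for large $|\theta|$.

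(b) Fix $(\xi,C)$ for which the conclusion of Lemma 4 holds at $\kappa=1$, so that $\theta=b$. Suppose that $\Delta(1,F_{\xi,C,\beta})\ge\gamma/\theta^2$ for all $\theta\ge\theta_*>0$. Apply \eqref{vT} to a density proportional to $\theta\,u^2(\log\theta)$, with $u$ smooth and compactly supported in $(\log\theta_*,\infty)$, and let $\varepsilon\to0$ in Lemma 4. This gives
$$
\gamma\int u^2\le\int(u+2u')^2=\int u^2+4\int u'^2 .
$$
Stretching $u$ shows that $\gamma\le1$; this is the usual proof that the constant in Hardy's inequality is sharp. So there are positive $\beta_i\to\infty$ with $\Delta(1,F_{\xi,C,\beta_i})<(1+1/i)/\theta_i^2$. For each $i$, choose a truncation level $m_i$ and an infinite set $\mathcal S_i$ of sample sizes along which the truncated MSE converges to a value that already implies this inequality.

We now join these tails into one. Choose indices $i_1,i_2,\ldots$ in which every $i$ occurs infinitely often. With $k=k_n(1)$, choose $n_l\in\mathcal S_{i_l}$ increasing so fast that there is a positive $C^1$ function $\beta(y)$ satisfying
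$$
\beta(y)=\beta_{i_l}\ \text{ on }\ [\,n_l^{-2},\,2k_{n_l}/n_l\,],\qquad y\beta'(y)/\beta(y)\to0\quad(y\to0).
$$
This is possible because $k/n\to0$, so the intervals can be placed arbitrarily far apart on the logarithmic scale. For small $y=Cx^{-1/\xi}$ put $\bar F(x)=y+\beta(y)y^{1-\rho}/\rho$. This defines a tail in $\mathcal F(\xi,\rho/\xi)$.

Fix $i$ and consider the sample sizes $n_l$ with $i_l=i$. With probability tending to one, the top $k+1$ order statistics lie in the range where $F$ and $F_{\xi,C,\beta_i}$ agree. So their laws under the two distributions are asymptotically equal in total variation, and $\sqrt k\,a(n/k)\to\lambda_i=\xi\beta_i/\rho$ along these $n$. At all other $n$, take the smallest $k$ with $\sqrt k\,|a(n/k)|\ge|\lambda_i|$. By regular variation, the whole sequence satisfies \eqref{lam} with limit $\lambda_i$. Its gain is below $(1+1/i)/\theta_i^2$. \hfill$\square$

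\bigskip
{\it Derivation of the statement on tail probabilities.} Let $d_n=\log(k/(np_n))$. By \eqref{pn}, $d_n\to\infty$ and $d_n/\sqrt k\to0$. By \eqref{lam} and \eqref{pn},
$$
X_{n-k,n}=(Cn/k)^\xi\{1+O_p(k^{-1/2})\},\qquad p_n=Cx_n^{-1/\xi}\{1+O(k^{-1/2})\}.
$$
If $T>0$ and $\hat p=(k/n)(x_n/X_{n-k,n})^{-1/T}$, it follows that
$$
\log(\hat p/p_n)=\{d_n+O_p(k^{-1/2})\}(1-\xi/T)+O_p(k^{-1/2}).
$$
Hence $\sqrt k(T-\xi)$ and $\xi\sqrt k(\hat p/p_n-1)/d_n$ differ by $o_p(1)$ on the event that either is at most a given constant in absolute value. They therefore have the same $MSE_\infty$.

With probability tending to one $x_n>X_{n-k,n}$, and then $T\mapsto\hat p$ maps $(0,\infty)$ bijectively onto $(0,k/n)$. To $T\le0$ assign $\hat p=0$, and to $\hat p\notin(0,k/n)$ assign $T=0$. In these cases both normalized errors eventually exceed any fixed truncation level. This gives the correspondence in both directions. \hfill$\square$

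\end{document}
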